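# A Short Proof of FDR Control for the g-LOND Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized LOND (g-LOND) algorithm of Ma, Zou and Liu (2025) is an online decision rule for out-of-distribution (OOD) detection. Its main guarantee is control of the false discovery rate (FDR), under positive dependence for one class of p-value transformations and under arbitrary dependence for another. We give a short, self-contained proof of the whole guarantee. Under positive dependence, every conditional quantile of the testing level is a nonincreasing function of the p-value, and it suffices to look at the point where this function crosses the diagonal. This removes the auxiliary dependence lemma and the telescoping sum of earlier proofs. We also revisit the companion claim that the false positive rate (FPR) vanishes. That claim fails for some admissible transformations. We determine exactly for which ones it holds, and prove it for those by counting.

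## 1. Introduction

An OOD detector must decide, one input at a time, whether its data still come from the training distribution. Ma, Zou and Liu (2025), henceforth MZL, treat this as online multiple testing. Their g-LOND algorithm runs the LOND rule of Javanmard & Montanari (2015) on transformed p-values $f(p_i)$.

Their FDR guarantee has two parts. Theorem 4.4 of MZL, which they call their core theorem, concerns independent or positively dependent (PRDS) p-values. Their Theorem 4.5 concerns arbitrary dependence. After a reduction common to both, the second part is already known to take one line (Xu & Ramdas, 2024), so the work lies in the first. The shortest earlier proof known to us converts PRDS into a statement about conditioning on tail events, splits an expectation according to the number of discoveries, and rearranges the pieces into a telescoping sum. This leads us to ask: *can the PRDS part be read off directly from the definition of PRDS?*

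We show that it can. Our results are as follows.

- (1) We prove both parts of the FDR guarantee under the original hypotheses (Theorem 4.3). For the PRDS part, we fix a quantile of the testing level and use the validity of the p-value at a single point. For the other part we keep the known one-line argument and claim no improvement on it.
- (2) We show that the FPR claim, Theorem 5.3 of MZL, holds for a given $f$ if and only if $f(x)=x^{1+o(1)}$ as $x\downarrow0$ (Theorem 5.2). This result is independent of the first.

No lemma of MZL, and no other result from multiple testing, is used in the proofs.

## 2. Related Work

**FDR Control under Positive Dependence.** Benjamini & Yekutieli (2001) proved FDR control of the Benjamini–Hochberg procedure under PRDS. Short telescoping proofs appear in Finner et al. (2009) and Wang (2022). The underlying inequality is isolated in Blanchard & Roquain (2008, Lemma 3.2(ii)) and Ramdas et al. (2019, Lemma 1(b)). Zrnic et al. (2021) proved the PRDS guarantee for LOND, and the recent derivation of Grandhi et al. (2026) also rests on that inequality.

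The closest work is Blanchard & Roquain (2008). Their Lemma 3.2(i) covers a level that is a deterministic nonincreasing function of the p-value, and our crossing step reproves it. They use this easy case for independent p-values and treat PRDS by a separate argument. Our observation is that conditional quantiles reduce PRDS to the easy case. Quantile representations of stochastic order are classical, but we have not seen this use of them.

**FDR Control under Arbitrary Dependence.** In Theorem 4.5 of MZL, the function $1/f$ is a p-to-e calibrator (Vovk & Wang, 2021). That theorem is therefore an instance of the e-LOND guarantee of Xu & Ramdas (2024, Theorem 1 and Corollary 1), whose argument we reproduce.

**Power of LOND.** Javanmard & Montanari (2015) bound the number of discoveries of LOND from below. Chen & Arias-Castro (2017) study the sparse model of Section 5 through the times between discoveries, as MZL do. Our Lemma 5.1 is a variant of this idea that keeps a separate bound for each discovery.

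## 3. Preliminaries

### 3.1. OOD Detection as Online Testing

The $i$-th null hypothesis states that the $i$-th test input is in-distribution. Among the first $n$ indices, let $\mathcal H_0$ be the true nulls, $\mathcal H_1$ the false nulls and $\mathcal R$ the rejected ones. With in-distribution inputs counted as positive,

$$
\mathrm{FDR}(n)=\mathbb E\,\frac{|\mathcal R\cap\mathcal H_0|}{\max\{|\mathcal R|,1\}},
\qquad
\mathrm{FPR}=\frac{|\mathcal H_1\setminus\mathcal R|}{|\mathcal H_1|}.
$$

The p-values $p_i\in[0,1]$ are assumed valid:

$$
\mathbb P(p_i\le t)\le t\qquad(i\in\mathcal H_0,\ 0\le t\le1).\tag{1}
$$

This covers the empirical p-values of MZL. There, $(m+1)p_i$ counts the scores not exceeding the test score, in the pool formed by $m$ calibration scores and the test score itself. At most $k$ members of the pool have such a count $\le k$. Under the null the pool is exchangeable, which gives (1).

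### 3.2. The g-LOND Algorithm

Consider two classes of differentiable functions on $(0,1)$:

$$
\mathcal F_1=\{f: f(0+)=0,\ f'\ge1\},\qquad
\mathcal F_2=\Big\{f: f(0+)=0,\ f'>0,\ \int_0^1\frac{dx}{f(x)}\le1\Big\}.
$$

We extend $f$ to $[0,1]$ by its limits. In both classes $f$ is increasing and $f(x)\ge x$. For $\mathcal F_2$, the latter follows from $x/f(x)\le\int_0^x 1/f\le1$.

**Definition 3.1 (g-LOND).** Fix $\alpha\in(0,1)$, $f\in\mathcal F_1\cup\mathcal F_2$ and positive weights $\gamma_i$ with sum $1$. Starting from $D(0)=0$, set

$$
\alpha_i=\alpha\gamma_i\,(D(i-1)+1),\qquad
D(i)=D(i-1)+\mathbf 1(f(p_i)\le\alpha_i).\tag{2}
$$

Hypothesis $i$ is rejected when $f(p_i)\le\alpha_i$.

## 4. FDR Control of the g-LOND Algorithm

We use the same notion of positive dependence as MZL (their Definition 4.2).

**Definition 4.1 (Increasing Set).** A set $A\subset[0,1]^n$ is increasing if raising coordinates of a point of $A$ always gives a point of $A$.

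**Definition 4.2 (PRDS).** The vector $p=(p_1,\dots,p_n)$ is PRDS on $\mathcal H_0$ if, for every $i\in\mathcal H_0$ and every increasing Borel set $A$, the function $x\mapsto\mathbb P(p\in A\mid p_i=x)$ has a nondecreasing version.

Independent p-values are PRDS, since conditioning on $p_i=x$ then just substitutes $x$ for the $i$-th coordinate. We can now state the main theorem.

**Theorem 4.3 (Theorems 4.4 and 4.5 of MZL).** *Let $n\ge1$ and let $p_1,\dots,p_n$ satisfy (1). Suppose that either*

*(i) $f\in\mathcal F_1$, and the p-values are independent or PRDS on $\mathcal H_0$; or*

*(ii) $f\in\mathcal F_2$, and their dependence is arbitrary.*

*Then g-LOND satisfies*

$$
\mathrm{FDR}(n)\le\alpha\sum_{i\in\mathcal H_0}\gamma_i\le\alpha .
$$

Appendix A.1 contains the proof. In both cases, the quantity $\mathbf 1(f(p_i)\le\alpha_i)/\alpha_i$ is bounded by a function of $p_i$ alone whose mean is at most $1$. In case (ii) this function is $1/f(p_i)$. In case (i), once a quantile of $\alpha_i$ is fixed, it is $\mathbf 1(p_i\le t)/t$ for a constant $t$.

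**Remark 4.4 (What is removed).** The reduction to one null hypothesis and the monotonicity of $\alpha_i$ are shared with earlier proofs. From there, the telescoping proof of (i) needs three steps:

1. a lemma that passes from conditioning on $p_i=x$ to conditioning on $p_i\le x$ (imported by MZL in their Lemma 4.3, and proved in Blanchard & Roquain, 2008, Proposition 3.6);
2. a decomposition over the values of $\alpha_i$, with a different conditioning event in each term;
3. a comparison of neighbouring terms that makes the sum collapse.

MZL also use a geometric grid, a limit in its mesh, and the invariance of PRDS under $f$. Our proof needs none of these. It uses Definition 4.2 as it stands, followed by a pointwise inequality. The telescoping proof does have one advantage: it also covers the variant of PRDS defined by conditioning on $p_i\le x$. That variant is not the hypothesis of MZL, and our argument does not address it.

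## 5. Asymptotic FPR of the g-LOND Algorithm

### 5.1. Analytical Framework

Let $\Psi$ be a continuous survival function with $-\log\Psi(z)\sim z^\lambda/\lambda$ as $z\to\infty$, where $\lambda\ge1$. The statistics $T_1,\dots,T_n$ are independent, and $p_i=\Psi(T_i)$. The survival function of $T_i$ is $\Psi$ for $i\in\mathcal H_0$ and $\Psi(\cdot-\mu)$ for $i\in\mathcal H_1$. The parameters are

$$
n_1=|\mathcal H_1|\sim n^{1-\beta},\qquad
\mu=(\lambda r\log n)^{1/\lambda},\qquad
\gamma_i=Ci^{-\nu},
$$

with $0<\beta<1$, $r>0$, $\nu>1$ and normalizing constant $C<1$. The positions of the false nulls are arbitrary. Our bounds are uniform in these positions, so random positions are covered by conditioning.

Theorem 5.3 of MZL asserts that $\mathrm{FPR}\to0$ in probability when

$$
r>\beta+\nu-1,\qquad \beta<\tfrac12,\qquad r<1,\qquad \lambda>1,\qquad \Psi(0)=\tfrac12 .\tag{3}
$$

It places no restriction on $f\in\mathcal F_1\cup\mathcal F_2$.

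### 5.2. Asymptotic Behavior of the FPR

We start with a finite-sample bound. Let $a=\alpha\gamma_n$, and let $G(t)=\mathbb P(f(p_i)\le t)$ for $i\in\mathcal H_1$.

**Lemma 5.1.** *The g-LOND algorithm satisfies*

$$
\mathbb E(\mathrm{FPR})\le\frac1{n_1}\sum_{k=1}^{n_1}\Big(\frac1{G(ak)}-1\Big).
$$

Appendix A.2 gives the proof. The $k$-th term bounds the expected number of OOD inputs missed while waiting for the $k$-th correct rejection. The limit of the FPR depends on the condition

$$
\lim_{x\downarrow0}\frac{\log f(x)}{\log x}=1.\tag{4}
$$

**Theorem 5.2.** *Let $f\in\mathcal F_1\cup\mathcal F_2$.*

*(i) If (4) holds and $r>\beta+\nu-1$, then $\mathrm{FPR}\to0$ in mean, and hence in probability.*

*(ii) If (4) fails, there is a Gaussian model satisfying (3) in which $\mathrm{FPR}\to1$ in probability along a subsequence of $n$.*

This is proved in Appendix A.3. Condition (4) holds for $f(x)=x$, which is in $\mathcal F_1$, and for $f(x)=x(2-\log x)^2/2$, which is in $\mathcal F_2$. It fails for $f(x)=2\sqrt x$, which is in both. For this last function, the proof shows that $\mathrm{FPR}\to1$ when $(\beta,r,\nu)=(0.1,\,0.7,\,1.5)$. The unrestricted claim is therefore false. Its proof in Appendix A.4 of MZL uses an upper bound on $f^{-1}$ in the final estimate, where a lower bound is needed.

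**Remark 5.3.** For LOND itself, Chen & Arias-Castro (2017, Theorem 2) require $r>\beta+\nu-1+(\nu^{1/\lambda}-r^{1/\lambda})^\lambda$. They leave open whether LOND reaches the offline boundary $r=\beta$. Part (i) with $f(x)=x$ removes the last term, so every $r>\beta$ is covered by taking $\nu$ close enough to $1$.

## 6. Conclusion

Conditional quantiles turn the PRDS guarantee for g-LOND into an elementary fact about a nonincreasing function. Together with the known e-value bound, this proves the full FDR guarantee in a few lines. The FPR guarantee holds exactly for the transformations that preserve the polynomial order of small p-values.

## References

- Benjamini, Y. and Yekutieli, D. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 29(4):1165–1188, 2001.
- Blanchard, G. and Roquain, E. Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2:963–992, 2008.
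- Chen, S. and Arias-Castro, E. Sequential multiple testing. arXiv:1705.10190, 2017.
- Finner, H., Dickhaus, T., and Roters, M. On the false discovery rate and an asymptotically optimal rejection curve. *Annals of Statistics*, 37(2):596–618, 2009.
- Grandhi, A., Guo, W., Loh, J. M., and Sarkar, S. False discovery rate control in ordered sequential testing: Rejection-count and fallback procedures. arXiv:2611.20490, 2026.
- Javanmard, A. and Montanari, A. On online control of false discovery rate. arXiv:1502.06197, 2015.
- Ma, X., Zou, X., and Liu, W. A online statistical framework for out-of-distribution detection. In *ICML*, 2025.
- Ramdas, A., Barber, R. F., Wainwright, M. J., and Jordan, M. I. A unified treatment of multiple testing with prior knowledge using the p-filter. *Annals of Statistics*, 47(5):2790–2821, 2019.
- Vovk, V. and Wang, R. E-values: Calibration, combination, and applications. *Annals of Statistics*, 49(3):1736–1754, 2021.
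- Wang, R. Elementary proofs of several results on false discovery rate. arXiv:2201.09350, 2022.
- Xu, Z. and Ramdas, A. Online multiple testing with e-values. In *AISTATS*, 2024. arXiv:2311.06412.
- Zrnic, T., Ramdas, A., and Jordan, M. I. Asynchronous online testing of multiple hypotheses. *Journal of Machine Learning Research*, 22, 2021.

## A. Proofs

### A.1. Proof of Theorem 4.3

*Proof.* Put $W_i=\mathbf 1(f(p_i)\le\alpha_i)/\alpha_i$. If hypothesis $i\le n$ is rejected, then $|\mathcal R|\ge D(i-1)+1=\alpha_i/(\alpha\gamma_i)$. Hence

$$
\mathrm{FDR}(n)\le\sum_{i\in\mathcal H_0}\alpha\gamma_i\,\mathbb E W_i ,
$$

and it suffices to show that $\mathbb EW_i\le1$ for each $i\in\mathcal H_0$.

**Case (i).** By induction in (2), $\alpha_i$ is a nonincreasing function of $p$, so each event $\{\alpha_i\le b\}$ is increasing. By PRDS, for every $u\in(0,1)$ the conditional quantile

$$
q_u(x)=\min\{b:\ \mathbb P(\alpha_i\le b\mid p_i=x)\ge u\}
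$$

is nonincreasing in $x$. Here $b$ ranges over $\alpha\gamma_i,2\alpha\gamma_i,\dots,i\alpha\gamma_i$, and for the largest value the conditional probability is taken to be identically $1$. A quantile function evaluated at a uniform $u$ has the corresponding distribution. Since $f(x)\ge x$, this gives

$$
\mathbb EW_i\le\mathbb E\,\frac{\mathbf 1(p_i\le\alpha_i)}{\alpha_i}
=\int_0^1\mathbb E\,\frac{\mathbf 1(p_i\le q_u(p_i))}{q_u(p_i)}\,du .
$$

Fix $u$. Let $S=\{x\in[0,1]:x\le q_u(x)\}$ and $t=\sup S\ge\alpha\gamma_i>0$. For $x,y\in S$,

$$
y\le\max(x,y)\le q_u(\max(x,y))\le q_u(x).
$$

Thus $x\le t\le q_u(x)$ for all $x\in S$, and the integrand is at most $\mathbb P(p_i\le t)/t\le1$.

**Case (ii).** We have $W_i\le1/f(p_i)$. By (1), $p_i$ is stochastically at least as large as a uniform variable, and $1/f$ is decreasing. So $\mathbb EW_i\le\int_0^1 1/f\le1$. $\square$

### A.2. Proof of Lemma 5.1

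*Proof.* For $i\in\mathcal H_1$, let $K_i$ be one plus the number of false nulls rejected before time $i$. Then $1\le K_i\le n_1$ and $\alpha_i\ge aK_i$. Moreover, $K_i$ is independent of $p_i$.

Let $N_k$ count the indices $i\in\mathcal H_1$ with $K_i=k$, and let $R_k$ count those among them that are rejected. Such a rejection raises the counter, so $R_k\le1$. On the other hand,

$$
\mathbb ER_k\ge\sum_{i\in\mathcal H_1}\mathbb P(K_i=k,\ f(p_i)\le ak)=G(ak)\,\mathbb EN_k .
$$

Therefore

$$
\mathbb E(N_k-R_k)\le\Big(\frac1{G(ak)}-1\Big)\mathbb ER_k\le\frac1{G(ak)}-1 .
$$

Summing over $k$ proves the lemma, because $\sum_k(N_k-R_k)=|\mathcal H_1\setminus\mathcal R|$. $\square$

### A.3. Proof of Theorem 5.2

*Proof.* Write $z_s=(\lambda s\log n)^{1/\lambda}$, so that $\mu=z_r$. For each $\eta>0$, the tail assumption gives a constant $c_\eta$ such that $|\log\Psi(z)+z^\lambda/\lambda|\le\eta z^\lambda+c_\eta$ for all $z\ge0$. Hence, uniformly for $s\ge0$ in a bounded range,

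$$
\Psi(z_s)=n^{-s+o(1)}.\tag{5}
$$

**Part (i).** Choose $\rho$ and $\sigma$ with $\beta+\nu-1<\rho<\sigma<\min(r,\nu)$, and put $M=n^{\nu-\rho}$. Write a real number $k\in[1,M]$ as $k=Mn^{-s}$, with $0\le s\le\nu-\rho$. By (4) and (5), for large $n$ and all such $s$,

$$
f(\Psi(z_{\sigma+s}))=n^{-\sigma-s+o(1)}\le\alpha Cn^{-\rho-s}=ak .
$$

So $T_i\ge z_{\sigma+s}$ implies $f(p_i)\le ak$, which gives $G(ak)\ge\Psi(z_{\sigma+s}-z_r)$.

Taking $s=0$ shows that $G(aM)\to1$, because $z_\sigma-z_r\to-\infty$. For general $s$, the condition $\lambda\ge1$ gives $z_{\sigma+s}\le z_\sigma+z_s\le z_r+z_s$. Hence $G(ak)\ge\Psi(z_s)=n^{o(1)}k/M$, uniformly in $k\in[1,M]$.

Splitting the sum in Lemma 5.1 at $M$ yields

$$
\mathbb E(\mathrm{FPR})\le\frac{n^{o(1)}M(1+\log M)}{n_1}+\Big(\frac1{G(aM)}-1\Big).
$$

The first term tends to $0$ because $\nu-\rho<1-\beta$, and the second because $G(aM)\to1$.

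**Part (ii).** Since $f(x)\ge x$, the ratio in (4) never exceeds $1$. If (4) fails, there are therefore $\theta\in(0,1)$ and $x_j\downarrow0$ with $f(x_j)\ge x_j^\theta$.

Take $\Psi$ standard Gaussian, $\nu=3/2$ and $r=1/2+2\beta$, where $\beta\in(0,1/4)$ is so small that

$$
s:=\frac{1/2-\beta}{\theta}>r .
$$

All conditions in (3) hold. Fix $\sigma\in(r,s)$ and let $n=\lceil x_j^{-1/s}\rceil$. Since $D(i-1)+1\le i$, every index $i\ge n^{1-2\beta}$ satisfies

$$
\alpha_i<i^{-1/2}\le n^{-\theta s}\le x_j^\theta\le f(x_j).
$$

Rejecting such an index requires $p_i<x_j=n^{-s+o(1)}$. By (5), this forces $T_i>z_\sigma$ once $j$ is large. Consequently,

$$
\mathbb E(1-\mathrm{FPR})\le\frac{n^{1-2\beta}}{n_1}+\Psi(z_\sigma-z_r)\longrightarrow0\qquad(j\to\infty).
$$

For $f(x)=2\sqrt x$ we may take $\theta=1/2$, $\beta=0.1$, $r=0.7$, $s=0.8$ and $x_j=j^{-s}$. Then $n=j$, so the convergence holds along the full sequence. $\square$
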